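# A short convergence proof for the surrogate-based MCMC generator of probabilistic learning under implicit constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first part of this paper gives a short proof of the main result of Soize (arXiv:2202.05112, Proposition 4). That result states that the dissipative Hamiltonian generator built on a kernel surrogate of the constraints is ergodic and converges in mean square to the unique solution of the exact equation. The proof uses the energy identity, in which the gradient of the surrogate cancels. The only global estimate needed on the surrogate is then a lower bound, which Chebyshev's sum inequality supplies. The second part examines the uniqueness of the exact solution, which the original statement presupposes. Pathwise uniqueness is equivalent to the conclusion, and a counterexample shows that it does not follow from the standing $C^1$ hypothesis. Convergence in law holds without it.

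## 1. Introduction

*(i) Framework and earlier work.* In [1], a prior density is updated by minimizing the Kullback–Leibler divergence under moment constraints, defined by a function $h$ whose gradient is not available. The posterior is sampled with an Itô stochastic differential equation (ISDE). Following [2], $h$ is replaced in that equation by a Nadaraya–Watson estimator [3, 4] built on $N$ points. The result that justifies the replacement is [1, Prop. 4].

The only earlier proof known to us is that of [1]. It takes well-posedness and ergodicity from [5], subtracts the exact and surrogate equations, and applies a mean-value theorem in $L^2$ and Gronwall's lemma. This requires a bound on the second derivatives of the surrogate that is uniform in $N$, and an $L^2$ bound on the gradient error along the trajectories. Neither is established in [1]. The first would force the exact drift to be locally Lipschitz. The proof below needs neither.

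Our tools are classical. Uniform consistency of derivatives of kernel estimators is treated in [6], Lyapunov functions in [7], and the Girsanov approach to damped Hamiltonian systems in [8]. The principle that pathwise uniqueness implies mean-square stability is due to Kaneko and Nakao [9]; see also [10]. We reprove the case we need with the pairing argument of Gyöngy and Krylov [11]. The converse uses an observation of Engelbert [12].

*(ii) Scope of the result.* The limit in [1, Prop. 4] is the process whose uniqueness is asserted in [1, Prop. 3]. Both equations are driven by the same Wiener process, so the relevant notion is pathwise uniqueness. We prove every conclusion of [1, Prop. 4] from that premise, with no extra regularity, and we obtain the convergence uniformly on bounded time intervals.

We do not derive the premise from the hypotheses of [1], because this is impossible. If it is dropped, or weakened to uniqueness in law, the mean-square assertion is false. All the other assertions remain true, and so does convergence in law.

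*(iii) Organization and novelties.* Section 2 fixes the setting. Section 3 contains the whole proof and ends with the main result, Proposition 1. The simplification comes from combining Lemma 2(b) with the energy identity (3.2). Section 4 gives the counterexample, which is not used in the proof.

**Notations**

$|x|$, $\langle x,y\rangle$: Euclidean norm and inner product.

$\|Z\|=\sup_{0\le t\le T}|Z(t)|$, for a fixed $T<\infty$.

$C^1_{\rm loc}$: locally uniform convergence of functions and of their gradients.

$c$, $C$: positive constants, independent of $N$, which may change from line to line.

## 2. Setting the problem and listing the tools

### 2.1. Posterior probability measure

The prior density on $\mathbb R^\nu$ is proportional to a Gaussian mixture,
$$\zeta(u)=\frac1{N_d}\sum_{j=1}^{N_d}\exp\Big(-\frac{|u-\mu_j|^2}{2\hat s^2}\Big),\qquad \phi=-\log\zeta\ge0 .$$
The values of the centers $\mu_j$ and of $\hat s>0$ play no role. The function $|u|^2/(2\hat s^2)-\phi(u)$ is the logarithm of a finite sum of exponentials of affine functions. Its derivatives of every positive order are therefore bounded.

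**Hypothesis 1 (Constraints and multiplier, as in [1]).** The function $h$ belongs to $C^1(\mathbb R^\nu,\mathbb R^{n_c})$ with $n_c\ge1$, and $h$ and $\nabla h$ grow at most polynomially. The multiplier $\lambda$ lies in the admissible set, an open set on which $\int\zeta\,e^{-\langle\lambda,h\rangle}du<\infty$.

Put $g=\langle\lambda,h\rangle$ and $\mathcal V=\phi+g$. Let $p$ be the probability density proportional to $e^{-\mathcal V}$.

### 2.2. Statistical surrogate model

**Definition 1 (Learned set and surrogate potential).** For $N\ge2$, the learned set consists of $N$ independent points $\eta_1,\dots,\eta_N$ with density $p$. No relation between the sets for different $N$ is required. Let $\sigma_N\in(0,\infty)^\nu$ be the vector of their empirical standard deviations, and let
$$s=s_N=\Big(\frac4{N(2+n_c+\nu)}\Big)^{1/(n_c+\nu+4)}\le1 .$$
Write $K_\tau$ for the centered Gaussian density with covariance $\operatorname{diag}(\tau_1^2,\dots,\tau_\nu^2)$, and set
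$$w_\ell(u)=\frac{K_{s\sigma_N}(u-\eta_\ell)}{\sum_m K_{s\sigma_N}(u-\eta_m)},\qquad g_N=\sum_{\ell=1}^N w_\ell\,g(\eta_\ell),\qquad \mathcal V_N=\phi+g_N .$$

Thus $g_N=\langle\lambda,\hat h^N\rangle$, where $\hat h^N$ is the surrogate of [1]. The weights are normalized exponentials of affine functions. Hence, for each fixed $N$, the function $g_N$ and all its derivatives are bounded.

### 2.3. Exact and surrogate generators

Fix $f_0>0$ and $z_0=(u_0,v_0)$. For a $C^1$ potential $\Psi$, we denote by ISDE$(\Psi)$ the equation
$$dU=V\,dt,\qquad dV=-\nabla\Psi(U)\,dt-\tfrac12f_0V\,dt+\sqrt{f_0}\,dW,\qquad Z(0)=z_0, \tag{2.1}$$
where $Z=(U,V)$. A *solution* is a continuous process satisfying (2.1) and adapted to a filtration for which $W$ is a Wiener process. It is *strong* if it is adapted to the completed filtration of $W$. *Pathwise uniqueness* means that two solutions with the same $W$ and the same filtration coincide almost surely on $[0,T]$.

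The exact generator is ISDE$(\mathcal V)$ and the surrogate generator is ISDE$(\mathcal V_N)$. As in [1], the learned set is a fixed realization when the ISDE is solved. Remark 1 covers averaging over the learned set.

### 2.4. Standard results that are used

We use textbook stochastic calculus and weak convergence [13], including the theory of equations with smooth, globally Lipschitz coefficients. We also use three general results.

* **Rosenthal's inequality** [14]. For independent copies $X_\ell$ of $X$ and $q\ge2$,
$$E\Big|\frac1N\sum_{\ell=1}^N X_\ell-EX\Big|^q\le C_q\Big((EX^2/N)^{q/2}+N^{1-q}E|X|^q\Big).$$
* **Sobolev's embedding.** For a bounded open box $B\subset\mathbb R^d$ and $q>d$, the space $W^{2,q}(B)$ embeds continuously in $C^1(\overline B)$.
* **Doob's theorem** [15, Thm. 4.2.1]. Let a stochastically continuous Markov semigroup $P_t$ have an invariant probability $\pi$. Suppose that, for some $t>0$, the measures $P_t(z,\cdot)$ are mutually equivalent. Then $\pi$ is the only invariant probability, and $P_tf(z)\to\int f\,d\pi$ as $t\to\infty$, for every $z$ and every bounded measurable $f$.

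## 3. Mathematical analysis of the surrogate generator

**Lemma 1 (Gaussian tails of the posterior).** *Under Hypothesis 1, $\mathcal V(u)\ge c|u|^2-C$.*

**Proof (Lemma 1).** Choose $\varepsilon>0$ such that $(1+\varepsilon)\lambda$ is admissible, and put $F=\phi+(1+\varepsilon)g$. Then $e^{-F}$ is integrable, and $|\nabla F(u)|\le C(1+|u|)^m$ for some $m\ge1$. On the ball of center $u$ and radius $(1+|u|)^{-m}$ we have $F\le F(u)+C$. Integrating $e^{-F}$ over that ball gives $e^{-F(u)}\le C(1+|u|)^{m\nu}$. The claim follows from $(1+\varepsilon)\mathcal V=F+\varepsilon\phi$. ∎

**Lemma 2 (Local convergence and global lower bound of the surrogate).** *For almost every sequence of learned sets:*

*(a) $\mathcal V_N\to\mathcal V$ in $C^1_{\rm loc}$.*

*(b) There is $K<\infty$ such that $\mathcal V_N(u)\ge-K(1+|u|^2)$ for all $u$ and all $N\ge2$.*

**Proof (Lemma 2).** By Lemma 1, $p$ has all moments. Rosenthal's inequality with $q=4$ and the Borel–Cantelli lemma show that the first two empirical moments converge almost surely. In particular, $\sigma_N$ converges in $(0,\infty)^\nu$.

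(a) We treat the bandwidth as a variable. For $a=1$ and $a=g$, put
$$A_N^a(u,\sigma)=\frac1N\sum_\ell a(\eta_\ell)K_{s\sigma}(u-\eta_\ell),\qquad\text{so that}\qquad g_N=\frac{A_N^g(\cdot,\sigma_N)}{A_N^1(\cdot,\sigma_N)} .$$
Let $B$ be an open box with compact closure in $\mathbb R^\nu\times(0,\infty)^\nu$. By Lemma 1, $ap$ and its gradient are bounded and continuous. Hence $EA_N^a=(ap)*K_{s\sigma}$ converges to $ap$ uniformly on $B$, together with its gradient in $u$.

Let $D$ be a derivative in $(u,\sigma)$ of order at most two. On $B$,
$$|DK_{s\sigma}(u-\eta)|\le Cs^{-\nu-2}e^{-c|u-\eta|^2/s^2}.$$
Since $|a|^qp$ is bounded, the $q$-th absolute moment of $a(\eta_1)DK_{s\sigma}(u-\eta_1)$ is at most $Cs^{\nu-q(\nu+2)}$ for each $q\ge2$. For $q>2\nu$, Sobolev's embedding and Rosenthal's inequality give
$$E\|A_N^a-EA_N^a\|^q_{C^1(\overline B)}\le C\big((Ns^{\nu+4})^{-q/2}+(Ns^{\nu+4})^{1-q}\big). \tag{3.1}$$
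As $Ns^{\nu+4}=cN^{n_c/(n_c+\nu+4)}$, the right side is summable in $N$ when $q$ is large. Taking countably many boxes, we find that almost surely $A_N^a(\cdot,\sigma_N)\to ap$ in $C^1_{\rm loc}$. Since $p>0$, the quotient $g_N$ converges to $g$ in $C^1_{\rm loc}$.

(b) The weight $w_\ell(u)$ is a decreasing function of $d_\ell=\sum_i(\eta_{\ell,i}-u_i)^2/\sigma_{N,i}^2$. Thus $\sum_{\ell,m}(w_\ell-w_m)(d_\ell-d_m)\le0$, which is Chebyshev's sum inequality
$$\sum_\ell w_\ell\,d_\ell\le\frac1N\sum_\ell d_\ell .$$
The convergence of $\sigma_N$ and of the empirical moments then gives $\sum_\ell w_\ell|\eta_\ell|^2\le C(1+|u|^2)$. By Lemma 1, $g(\eta)=\mathcal V(\eta)-\phi(\eta)\ge-C(1+|\eta|^2)$. Averaging this bound with the weights $w_\ell$, and using $\phi\ge0$, proves (b). ∎

**Lemma 3 (Stability with respect to the potential).** *Let $\Psi_N$ be $C^2$ potentials, each with a bounded Hessian. Assume that $\Psi_N\to\Psi$ in $C^1_{\rm loc}$ and that $\Psi_N(u)\ge-K(1+|u|^2)$. Let $Z^N$ be the strong solutions of ISDE$(\Psi_N)$, all driven by $W$.*

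*(a) $\sup_NE\|Z^N\|^4<\infty$.*

*(b) The pairs $(Z^N,W)$ are tight in the uniform topology, and every limit in law as $N\to\infty$ solves ISDE$(\Psi)$.*

*(c) If ISDE$(\Psi)$ has pathwise uniqueness, then it has a strong solution $Z$, and $E\|Z^N-Z\|^2\to0$.*

**Proof (Lemma 3).** (a) Consider the modified energy
$$H=\tfrac12|V^N|^2+\Psi_N(U^N)+(K+1)(1+|U^N|^2)\ \ge\ 1+\tfrac12|Z^N|^2 .$$
In Itô's formula the two terms containing $\nabla\Psi_N$ cancel, leaving
$$dH=\Big(2(K+1)\langle U^N,V^N\rangle+\tfrac12f_0\big(\nu-|V^N|^2\big)\Big)dt+\sqrt{f_0}\,\langle V^N,dW\rangle . \tag{3.2}$$
Both coefficients are bounded in norm by $CH$. The quantity $m(t)=E\sup_{r\le t}H(r)^2$ is finite, because $\nabla\Psi_N$ is Lipschitz. The Cauchy–Schwarz and Doob inequalities give
$$m(t)\le3H(0)^2+C\int_0^tm(r)\,dr .$$
By Gronwall's lemma,
$$E\|Z^N\|^4\le C\big(1+\Psi_N(u_0)^2\big), \tag{3.3}$$
where $C$ depends only on $K,T,z_0,f_0,\nu$. The sequence $\Psi_N(u_0)$ converges, so (a) holds.

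(b) On the event $\|Z^N\|\le R$, the path $Z^N-(0,\sqrt{f_0}\,W)$ is Lipschitz with a constant independent of $N$. By (a) and the Arzelà–Ascoli theorem, the triples $(Z^N,Z^M,W)$ are tight.

Let $(Z,Z',W')$ be a limit in law along a sequence with $N,M\to\infty$. The integral form of (2.1) passes to the limit, by Skorokhod's representation and the locally uniform convergence of $\nabla\Psi_N$. The Wiener increments after time $t$ are independent of the triple up to time $t$, and this property also passes to the limit. Hence $Z$ and $Z'$ solve ISDE$(\Psi)$ with the same Wiener process and the same filtration.

(c) Pathwise uniqueness gives $Z=Z'$ for every such limit. Therefore $\|Z^N-Z^M\|\to0$ in probability as $N,M\to\infty$, and in $L^2$ by (a). The limit of this Cauchy sequence is adapted to $W$ and satisfies (2.1). ∎

Lemmas 2 and 3 already give the mean-square convergence. The next lemma is needed only for the other assertions.

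**Lemma 4 (Law of a solution).** *Let $\Psi\in C^1$. All solutions of ISDE$(\Psi)$ give the same law to $(Z,W)$. For $t>0$, the law of $Z(t)$ is equivalent to Lebesgue measure.*

**Proof (Lemma 4).** Let $Z^0=(U^0,V^0)$ solve ISDE$(0)$, and put
$$\mathcal E=\exp\Big(-\frac1{\sqrt{f_0}}\int_0^T\langle\nabla\Psi(U^0),dW\rangle-\frac1{2f_0}\int_0^T|\nabla\Psi(U^0)|^2dt\Big)\in(0,\infty).$$
The force is bounded until $|U|$ reaches $R$. Girsanov's theorem, applied up to that time, gives
$$P(Z\in A)=E[\mathcal E\,1_A(Z^0)]$$
for every Borel set $A$ of paths contained in $\{\|U\|<R\}$. Letting $R\to\infty$ removes the restriction on $A$. So the law of $Z$ is determined, and is equivalent to that of $Z^0$. By (2.1), $W$ is a function of $Z$, so the joint law is determined too.

Finally, with $\rho(t)=(2/f_0)(1-e^{-f_0t/2})$,
$$Z^0(t)-EZ^0(t)=\sqrt{f_0}\Big(\int_0^t\rho(t-r)\,dW(r),\ \int_0^t\rho'(t-r)\,dW(r)\Big).$$
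This Gaussian vector is nondegenerate, since $\rho$ and $\rho'$ are linearly independent on $[0,t]$. ∎

**Proposition 1 (Main result: ergodicity and convergence of the surrogate generator).** *Assume Hypothesis 1. For almost every sequence of learned sets, the following statements hold for all $f_0$, $z_0$ and $T$.*

*(a) For each $N\ge2$, ISDE$(\mathcal V_N)$ has a pathwise unique strong solution $Z^N=(U^N,V^N)$ on $[0,\infty)$. It is a continuous second-order diffusion, and its unique invariant probability is*
$$\pi_N(du,dv)\ \propto\ e^{-\mathcal V_N(u)-|v|^2/2}\,du\,dv .$$
*As $t\to\infty$, the process $Z^N(t+\cdot)$ converges in law to the stationary second-order diffusion with marginal $\pi_N$.*

*(b) If ISDE$(\mathcal V)$ has pathwise uniqueness, then it has a second-order strong solution $Z=(U,V)$, and*
$$\lim_{N\to\infty}E\sup_{0\le t\le T}|Z^N(t)-Z(t)|^2=0 .$$

*(c) In all cases, ISDE$(\mathcal V)$ has a second-order solution on some probability space, and this solution is unique in law. The processes $Z^N$ converge to it in law on $C([0,T])$, with convergence of the first two moments.*

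*(d) Conversely to (b), suppose that some solution $(U,V)$ of ISDE$(\mathcal V)$, driven by the same $W$, satisfies $E|U^N(t)-U(t)|^2\to0$ for every $t\le T$. Then pathwise uniqueness holds.*

Parts (a) and (b) contain [1, Prop. 4].

**Proof (Proposition 1).** (a) The drift is smooth, with bounded derivatives of every positive order. This gives strong existence, pathwise uniqueness and finite moments. It also shows that the semigroup $P_t$ preserves $C_b^\infty$ and satisfies $\partial_tP_tf=\mathcal LP_tf$ there, where
$$\mathcal Lf=\langle v,\nabla_uf\rangle-\langle\nabla\mathcal V_N,\nabla_vf\rangle+\tfrac12f_0\big(\Delta_vf-\langle v,\nabla_vf\rangle\big).$$
Since $g_N$ is bounded, $\pi_N$ has Gaussian tails. Integration by parts gives $\int\mathcal Lf\,d\pi_N=0$ for $f\in C_b^\infty$. Hence $\int P_tf\,d\pi_N$ is constant in $t$, and $\pi_N$ is invariant.

By Lemma 4, Doob's theorem applies, and gives uniqueness of $\pi_N$. For the convergence of $Z^N(t+\cdot)$, apply it to $f(z)=E_zF(Z^N)$, with $F$ any bounded measurable function of the path.

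(b) Apply Lemma 3 with $\Psi_N=\mathcal V_N$. Its hypotheses hold by Lemma 2.

(c) Combine Lemma 3(a) and (b) with the uniqueness in law from Lemma 4.

(d) Each $U(t)$ is a limit of functions of $W$, and $V=\dot U$. Hence $Z=\Phi(W)$ almost surely, for some measurable map $\Phi$. By Lemma 4, every solution satisfies this same identity. Two solutions driven by the same Wiener process therefore coincide. ∎

**Remark 1 (Averaging over the learned set).** Part (b) remains true if the expectation also runs over learned sets independent of $W$. It suffices to bound the fourth moments under the joint law.

Let $M_N=\max_\ell|g(\eta_\ell)|$. The potential $\mathcal V_N+M_N$ is nonnegative and defines the same ISDE. So (3.3) bounds the conditional fourth moment by $C(1+M_N^2)$, with $C$ deterministic. By Chebyshev's inequality for the empirical moments and by (3.1), the constant $K$ of Lemma 2(b) and $|\mathcal V_N(u_0)|$ have deterministic bounds outside an event of probability $O(1/N)$. Since $EM_N^4\le CN$, the Cauchy–Schwarz inequality shows that this event contributes $O(1)$.

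**Remark 2 (Checking pathwise uniqueness).** It holds by Gronwall's lemma when $\nabla g$ is locally Lipschitz. After localization, a recent theorem of Chen and Hao [16, Thm. 1.1] gives it when $\nabla g$ is locally $1/2$-Hölder. Neither fact was used above.

## 4. Application to a constraint without pathwise uniqueness

This section shows that the premise of Proposition 1(b) cannot be deleted. The strategy is that of Hess-Childs and Rowan [17]: independent random structures amplify the separation of two solutions from each scale to the next. See also [18]. Those works concern first-order equations. Here the equation is of second order and the force must be a time-independent gradient, so we place thin random strips across the path of the particle.

We use Erdős's form of the Littlewood–Offord lemma [19]. Let $\xi_j$ be independent uniform signs, and suppose that at least $m$ coefficients of a finite sum $\sum_jc_j\xi_j$ satisfy $|c_j|\ge\delta$. Then the sum lies in any given open interval of length $2\delta$ with probability at most $m^{-1/2}$.

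**Proposition 2 (Failure of pathwise uniqueness).** *Let $\nu=2$, $n_c=1$ and $\lambda=1$, and fix $\zeta$, $f_0$, $u_0$ and $T>0$. There is a bounded $h\in C^1$, with bounded gradient, such that pathwise uniqueness for ISDE$(\mathcal V)$ fails for a set of initial velocities $v_0$ that is not Lebesgue-null.*

Such an $h$ is not identically zero, and every multiplier is admissible for it. It therefore satisfies all the hypotheses of [1]. By Proposition 1(d), the mean-square convergence fails for these $v_0$.

**Proof (Proposition 2).** Translate coordinates so that $u_0=0$.

*(i) Construction.* Let $\chi$ be smooth and radial, zero for $|x|\ge3$, with negative radial derivative for $0<|x|<3$. Put
$$\kappa(y)=\frac d{dy}\int_{\mathbb R}\chi(y,t)\,dt .$$
Then $\kappa(y)=0$ for $|y|\ge3$, and $|\kappa|\ge c$ on $[1,2]$.

For $k\ge1$, let $r_k=2^{-50k}$, $m_k=2^{6k}$ and $L_k=m_kr_k$. With independent uniform signs $\xi_{k,j}$ and $e_1=(1,0)$, define
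$$G_k(x)=2^{-k}r_k\sum_{j\in\{1,\dots,m_k\}\times\mathbb Z}\xi_{k,j}\,\chi\Big(\frac{x-2^{-k}e_1}{r_k}-j\Big).$$
The function $G_k$ is supported in the strip $|x_1-2^{-k}|\le2L_k$, and these strips are disjoint. Moreover,
$$|G_k|+|\nabla G_k|\le C2^{-k},\qquad|\nabla^2G_k|\le C/r_k .$$
Take $\psi\in C_c^\infty$ equal to $1$ on the unit ball, and set
$$h=\sum_{k\ge1}G_k-\psi\phi,\qquad\Psi_n=(1-\psi)\phi+\sum_{k\le n}G_k .$$
For every choice of signs, $h$ is $C^1$, bounded, and has bounded gradient. Lemma 3 applies to $\Psi_n\to\mathcal V$. Let $U^{(n)}$ be the position for ISDE$(\Psi_n)$, and put $\Delta_n=\|U^{(n)}-U^{(n-1)}\|$.

> **Claim.** Fix $v_0$ with positive first coordinate, and fix a $1/3$-Hölder path $W$. There is $\delta>0$ such that $P_\xi(\Delta_n\ge\delta)\ge1/2$ for all large $n$.

The claim implies the proposition. Take $v_0$ standard Gaussian, with $v_0$, $W$ and $\xi$ independent. By the claim and Fatou's lemma, $\liminf_nE\min(\Delta_n,1)>0$. If, for every choice of signs, pathwise uniqueness held for almost every $v_0$, then Lemma 3(c) and dominated convergence would make this limit zero.

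We now prove the claim. Constants may depend on $v_0$ and $W$, but not on $k$, $n$ or the signs.

*(ii) Crossing of one strip.* Let $Y$ be the position for ISDE$(0)$. Its velocity $\dot Y$ is $1/3$-Hölder. For $U=U^{(n)}$, the deviation $X=U-Y$ satisfies
$$X(t)=-\int_0^t\rho(t-r)\,\nabla\Psi_n(U(r))\,dr . \tag{4.1}$$
The force is uniformly bounded in the unit ball. Hence there is $t_0\in(0,T]$ such that, on $[0,t_0]$, both $Y$ and $U$ stay in that ball and have first velocity coordinate at least $c$. The strips are thus crossed once each, in order of decreasing $k$, and strip $k$ takes time $O(L_k)$. By (4.1),
$$|X|+|\dot X|\le CL_k\quad\text{on }[0,t_0],\text{ until }U\text{ reaches strip }k-1. \tag{4.2}$$

From now on $k$ is large. Define $T_k$ by $Y_1(T_k)=2^{-k}$, so that $T_{k-1}-T_k\ge c2^{-k}$. Let
$$I_k=[T_k-C_1L_k,\ T_k+C_1L_k],\qquad S_k=\min I_k,\qquad a_k=X(S_k).$$
These intervals are disjoint and do not depend on the signs. By (4.2), we can fix $C_1$ so that both $U$ and the straight line
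$$\Lambda_k(t)=Y(T_k)+a_k+(t-T_k)\dot Y(T_k)$$
cross strip $k$ entirely during $I_k$. In particular, the path of $U$ up to time $S_k$ is measurable with respect to $\mathcal F_k=\sigma(\xi_{i,j}:i>k)$.

On $I_k$ we have $|U-\Lambda_k|\le CL_k^{4/3}$, by (4.2) and the Hölder continuity of $\dot Y$. For $k\le n$, evaluate (4.1) at time $S_{k-1}$. The integral over $[0,S_k]$ contributes an $\mathcal F_k$-measurable vector $b_k$, and the rest comes from $I_k$. On $I_k$, replace $U$ by $\Lambda_k$ and replace $\rho(S_{k-1}-r)$ by $\rho(S_{k-1}-T_k)$. The resulting error is at most
$$C\big(L_k^{7/3}/r_k+L_k^2\big)\le Cr_k .$$

Let $\omega_k$ be the unit vector obtained by rotating the direction of $\dot Y(T_k)$ through $\pi/2$. Integrating $\nabla G_k$ along $\Lambda_k$ gives
$$a_{k-1}=b_k-\theta_k\,\omega_k\sum_j\xi_{k,j}\,\kappa\big(y_k-\langle\omega_k,j\rangle\big)+O(r_k), \tag{4.3}$$
where
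$$\theta_k=\frac{2^{-k}r_k\,\rho(S_{k-1}-T_k)}{|\dot Y(T_k)|}\ge c\,4^{-k}r_k,\qquad y_k=\frac{\langle\omega_k,\,Y(T_k)+a_k-2^{-k}e_1\rangle}{r_k}.$$
The second coordinate of $\omega_k$ lies in $(0,1]$. So the sum in (4.3) is finite, and for each $j_1$ there is a $j_2$ that puts the argument of $\kappa$ in $[1,2]$. We call these $m_k$ indices *active*.

*(iii) Propagation of the separation.* Mark with a tilde the quantities belonging to $U^{(n-1)}$. Let $\mathcal A_n$ be the sure event, and for $k<n$ put
$$\mathcal A_k=\{|\langle\omega_k,a_k-\tilde a_k\rangle|\ge5r_k\}=\{|y_k-\tilde y_k|\ge5\}\in\mathcal F_k .$$
On $\mathcal A_k$, the active indices of $U^{(n)}$ contribute nothing to the sum (4.3) for $\tilde a_{k-1}$. For $k<n$, this holds because $\kappa$ vanishes outside $(-3,3)$. For $k=n$, it holds because $\Psi_{n-1}$ does not contain $G_n$, so that the sum is absent.

Since $\dot Y(T_k)\to v_0$, we have $\langle\omega_{k-1},\omega_k\rangle\ge1/2$. Thus, conditionally on $\mathcal F_k$ and on the event $\mathcal A_k$,
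$$\langle\omega_{k-1},a_{k-1}-\tilde a_{k-1}\rangle=\text{constant}+\sum_jc_j\xi_{k,j}+O(r_k),$$
and at least $m_k$ coefficients satisfy $|c_j|\ge c\,4^{-k}r_k$. If $\mathcal A_{k-1}$ fails, the sum lies in a fixed interval of length $Cr_k$. The Littlewood–Offord lemma gives
$$P_\xi(\mathcal A_k\setminus\mathcal A_{k-1})\le C\,4^km_k^{-1/2}=C\,2^{-k}.$$
Choose $k_0$ so large that all the preceding estimates hold for $k\ge k_0$ and that $\sum_{k>k_0}C2^{-k}\le1/2$. Then $P_\xi(\mathcal A_{k_0})\ge1/2$ for every $n>k_0$. This proves the claim with $\delta=5r_{k_0}$. ∎

## 5. Conclusions

The convergence of the surrogate generator rests on two properties of the surrogate: local $C^1$ convergence and a quadratic lower bound. Because of the energy identity, no global estimate on its derivatives that is uniform in $N$ is needed.

Under the hypotheses of [1], each surrogate generator is ergodic, and the generators converge in law to the exact one. They converge in mean square, with the same Wiener process, exactly when the exact equation has pathwise uniqueness. That property is the premise of [1, Prop. 4], and continuous differentiability of the constraints does not guarantee it.
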